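\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.02in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Kr}{\mathcal K_r}
\title{Why Does an Eigengap Certify a Low-Rank Metric Update?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
What does it take to show that a fitted metric update is the best one of its
rank? For a LogDet objective with convex supervision, Hu proved that a
second-order stationary factor is globally optimal if it is rank deficient or
if an eigengap at the rank cutoff is large enough. That proof rests on solving
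a rank-constrained subproblem by trace rearrangement. We prove the full
theorem, with its sharp constant, without solving the subproblem and without a
rearrangement inequality. We fill the kernels of the candidate and of a
competitor to a common level and apply the tangent inequality for $\log\det$.
Every conclusion then follows from one semidefinite inequality, which we obtain
from one straight-line perturbation of the factor and a count of eigenvalues.
\end{abstract}

\section{Introduction}
The shortest proofs of optimality exhibit a supporting plane. Take a metric
$I+W$ whose update $W=UU^\top$ is fitted through a factor with $r$ columns. If
the loss is convex in $W$ and its gradient is positive semidefinite at a
stationary factor, the tangent plane rules out every competitor at once. When
the rank budget is binding, the gradient has a negative eigenvalue and a
different plane is needed.

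Three dimensions are enough to see where to find it. Let $r=2$ and
$C=\diag(1/5,1/3,1/2)$, and consider the loss
$\langle C,W\rangle-\log\det(I+W)$ at $W=\diag(4,2,0)$. Its gradient is
$\diag(0,0,-1/2)$, so the usual test fails. Now raise the zero eigenvalue of
$W$ to the level of the smallest positive one. At $\diag(4,2,2)$ the gradient
is $\diag(0,0,1/6)$, which is positive semidefinite. This second gradient
certifies $W$ at rank two. The reason is that every competitor also has a null
direction to fill, and filling multiplies both determinants by the same number.

We use this observation to give a simpler proof of the main theorem of
\citet[Theorem~2]{hu2026}. The whole argument consists of the proofs of
Proposition~\ref{prop:fill} and Theorem~\ref{thm:main}. It uses convexity, the
quadratic upper bound for a function with Lipschitz gradient, and elementary
linear algebra. No result from the papers discussed next is assumed.

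\section{Related Work}

\paragraph{The eigengap theorem.}
The model, the theorem and an example showing that its threshold is sharp are
due to \citet{hu2026}, whose proof is the only earlier one we know. It
linearizes the supervision, minimizes the resulting function in closed form at
rank $r$, and matches the candidate with that minimizer by rotating its weakest
mode. We keep the linearization and the idea of testing the weakest mode. Our
final count of eigenvalues is a direct form of Hu's ordering argument.

\paragraph{Perturbing a factor.}
Optimality at rank deficiency goes back to \citet{burer2005} and
\citet{journee2010}. \citet{zhang2023} bound the objective gap in terms of the
smallest eigenvalue of $U^\top U$. \citet{ha2020} test the last singular
direction to show that second-order points are fixed points of projected
gradient. The rank-one perturbation used below is standard in this literature.
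At full rank it is tangent to Hu's rotation.

\paragraph{Supporting planes under a rank constraint.}
\citet{nikolov2015} introduced a concave relaxation of the rank-$r$ log
determinant whose supergradients have a constant tail of eigenvalues.
\citet[Remark~2 and Proposition~2]{li2024} treats the shifted version relevant
here. The matrix $A$ below is such a supergradient, so the inequality in
Proposition~\ref{prop:fill} can also be deduced from their work. For the
squared Frobenius loss, \citet[Section~V]{grussler2018} raise trailing
eigenvalues to the $r$th level in a semidefinite representation of a convex
envelope. Our contribution is the derivation by filling both kernels, which
needs no envelope, and its use to shorten the proof of Hu's theorem.

\section{A Supporting Plane for the Rank Budget}
Fix $1\le r<d$. Let $\mathbb S^d_+$ be the cone of positive semidefinite
$d\times d$ matrices, let $\Kr$ consist of its members of rank at most $r$, and
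put $\langle X,Y\rangle=\tr(XY)$ for symmetric $X,Y$. Given $C\succ0$ and a
convex differentiable function $h$, the loss is
\[
 J(V)=\langle C,V\rangle-\log\det(I+V)+h(V).
\]
For a candidate $W\in\Kr$, Hu's linearized loss and optimality bound are
defined by
\[
 K=C+\nabla h(W),\qquad
 q(V)=\langle K,V\rangle-\log\det(I+V),\qquad
 \Delta_r(W)=q(W)-\inf_{\Kr}q .
\]
Thus $\Delta_r(W)=0$ says that $W$ minimizes $q$ on $\Kr$.

Let $s$ be the $r$th largest eigenvalue of $W$. It is zero when $\rank W<r$
and is the smallest positive eigenvalue otherwise. With $P$ the orthogonal
projector onto $\ker W$, set
\[
 A=(I+W+sP)^{-1},\qquad \tau=\frac1{1+s}.
\]
Then $A=(I+W)^{-1}$ on $\range W$ and $A=\tau I$ on $\ker W$. Since
$W+sP\succeq sI$, we also have $0\prec A\preceq\tau I$.

\begin{proposition}[Filling the kernels]\label{prop:fill}
For every $V\in\Kr$, and for every $V\in\mathbb S^d_+$ if $s=0$,
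\begin{equation}
 J(V)-J(W)\ \ge\ q(V)-q(W)\ \ge\ \langle K-A,\,V-W\rangle .
 \label{eq:plane}
\end{equation}
\end{proposition}

\begin{proof}
The first inequality is convexity of $h$. If $s=0$, then $K-A=\nabla q(W)$ and
the second is convexity of $q$. If $s>0$, then $P$ has rank $d-r$. Choose an
orthogonal projector $Q$ of the same rank with $VQ=0$. Adding $sQ$ to $I+V$ and
$sP$ to $I+W$ multiplies both determinants by $(1+s)^{d-r}$. The concave
function $\log\det$ has gradient $A$ at $I+W+sP$, so
\begin{align}
 \log\det(I+V)-\log\det(I+W)
 &=\log\det(I+V+sQ)-\log\det(I+W+sP)\nonumber\\
 &\le\langle A,V-W\rangle+s\langle A,Q-P\rangle .\label{eq:tangent}
\end{align}
The last term is nonpositive because
$\langle A,Q\rangle\le\tau(d-r)=\langle A,P\rangle$.
\end{proof}

\section{When Does the Plane Certify the Update?}
From now on $h$ is twice continuously differentiable. A factor
$U\in\mathbb R^{d\times r}$ is called second-order stationary if
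$U\mapsto J(UU^\top)$ has zero gradient and positive semidefinite Hessian
there. Denote the eigenvalues of $K$ by $k_1\le\dots\le k_d$.

\begin{theorem}[Hu's eigengap criterion]\label{thm:main}
Assume that $\nabla h$ has Lipschitz constant $L$ on $\mathbb S^d_+$ for the
Frobenius norm, and that $W=UU^\top$ with $U$ second-order stationary.
\begin{enumerate}
\item[(i)] If $\rank U<r$, then $\Delta_r(W)=0$ and $W$ minimizes $J$ on
$\mathbb S^d_+$.
\item[(ii)] If $\rank U=r$ and $k_{r+1}-k_r>Ls$, then $K\succ0$,
$\Delta_r(W)=0$ and $W$ minimizes $J$ on $\Kr$.
\end{enumerate}
\end{theorem}

\begin{proof}
The factor gradient $2\big(K-(I+W)^{-1}\big)U$ vanishes, so $K=A$ on
$\range W$. In particular $K$ preserves $\range W$ and its complement $\ker W$.
It suffices to show that
\begin{equation}
 K\succeq\tau I\quad\text{on }\ker W. \label{eq:goal}
\end{equation}
Indeed, then $K\succeq A\succ0$ and the right side of~\eqref{eq:plane} equals
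$\langle K-A,V\rangle\ge0$, which gives every assertion.

Take unit vectors $v\in\ker W$ and $z\in\mathbb R^r$ with $U^\top Uz=sz$. Put
$U_t=U+tvz^\top$, $W_t=U_tU_t^\top$ and $w=Uz$. Since $U^\top v=0$,
\[
 W_t-W=t(wv^\top+vw^\top)+t^2vv^\top,\qquad
 U_t^\top U_t=U^\top U+t^2zz^\top .
\]
Here $\|w\|^2=s$, and $v$ is orthogonal to $w$ and $Kw$. The first identity
therefore gives $\langle K,W_t-W\rangle=t^2v^\top Kv$ and
$\|W_t-W\|_F^2=2st^2+t^4$. The second shows that the spectrum of $W_t$ is that
of $W$ with one eigenvalue $s$ replaced by $s+t^2$. The Lipschitz bound on the
segment $[W,W_t]\subset\mathbb S^d_+$ now yields
\begin{align*}
 J(W_t)-J(W)&\le t^2v^\top Kv-\log(1+\tau t^2)+\tfrac L2(2st^2+t^4)\\
 &=t^2\,(v^\top Kv-\tau+Ls)+O(t^4).
\end{align*}
At a second-order stationary point the coefficient of $t^2$ cannot be negative.
Hence
\begin{equation}
 K\succeq(\tau-Ls)I\quad\text{on }\ker W. \label{eq:curv}
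\end{equation}

In case (i) we have $s=0$, and this is~\eqref{eq:goal}. In case (ii), the
largest of the $r$ eigenvalues of $K$ on $\range W$ is $\tau$. This eigenvalue
and the $d-r$ eigenvalues on $\ker W$ are all at least $\tau-Ls$. Thus
$k_r\ge\tau-Ls$, and the gap gives $k_{r+1}>\tau$. So at most $r$ eigenvalues
of $K$ are $\le\tau$, and those on $\range W$ account for all of them. This
proves~\eqref{eq:goal}.
\end{proof}

\paragraph{What has been removed.}
The global step in the earlier proof is the formula for the minimizer of $q$ on
$\Kr$ \citep[Eq.~(3) and Appendices~A.1--A.2]{hu2026}. Its derivation takes the
trace rearrangement inequality, a scalar minimization, monotonicity of the
scalar optimum, and a separate case when $K$ is not positive definite. The
candidate is then compared with the formula in a common eigenbasis of $K$ and
$W$. Inequality~\eqref{eq:tangent} replaces all of this. It uses nothing about
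the spectrum of the competitor beyond its $d-r$ zeros, and positivity of $K$
comes with the certificate $K\succeq A$.

The local step in the earlier proof uses two curves. One inserts a column at
deficient rank. The other is a rotation at full rank, expanded with the Hessian
of $h$. Here the line $U+tvz^\top$ serves at every rank, and rank deficiency is
the value $s=0$ in~\eqref{eq:curv}.

\paragraph{A margin and uniqueness.}
In case (ii) the proof shows that $k_r=\tau$ and
$K-A\succeq(k_{r+1}-k_r)P$. Hence~\eqref{eq:plane} gives more than optimality:
\[
 J(V)-J(W)\ge(k_{r+1}-k_r)\,\langle P,V\rangle\qquad(V\in\Kr).
\]
Each unit of mass outside the learned subspace costs at least the eigengap. If
$V$ is also a minimizer, then $VP=0$ and we may take $Q=P$. Equality must hold
in~\eqref{eq:tangent}, and strict concavity of $\log\det$ forces $V=W$.

\section{Discussion}
Both parts of the theorem are instances of the sign test from convex
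optimization, with the gradient of the LogDet term evaluated at $W+sP$. The
second-order condition says that $K-A$ fails this test by at most $Ls$. At full
rank, the eigengap excludes a failure that small. Strictness of the gap enters
only in the step $k_{r+1}>\tau$, and the example of
\citet[Appendix~A.3]{hu2026} shows that it is needed.

The appendix records two further uses of the plane. It recovers the closed form
that the proof avoided, and it extends the theorem to other convex spectral
losses. Neither is needed above.

\appendix
\section{Consequences and extensions}

\subsection{Recovering the closed form}
The matrix $K$ cancels from the second inequality in~\eqref{eq:plane}, so that
inequality holds for any symmetric $K$. Given $K\succ0$ with orthonormal
eigenvectors $e_i$ for $k_1\le\dots\le k_d$, apply it at
\[
 W=\sum_{i=1}^r\max\{1/k_i-1,\,0\}\,e_ie_i^\top .
\]
Here $\tau=\min\{k_r,1\}$ and $Ae_i=\min\{k_i,\tau\}\,e_i$. Thus
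$K-A\succeq0$ and $(K-A)W=0$, so $W$ minimizes $q$ on $\Kr$. This is the
minimizer in \citet[Eq.~(3)]{hu2026}.

\subsection{Convex spectral losses}
Replace $-\log\det(I+V)$ in $J$ and $q$ by $\tr\phi(V)$, where $\phi$ is convex
and twice continuously differentiable on an open interval containing zero.
Admit only matrices with spectrum in that interval, and let $C$ be any
symmetric matrix. Then Theorem~\ref{thm:main} holds with the assertion
$K\succ0$ omitted. \citet[Appendix~A.5]{hu2026} obtains this when $\phi$ is
strictly convex and the scalar subproblems attain their minima. Neither
condition is required here.

Set $A=-\phi'(W+sP)$ and $\tau=-\phi'(s)$. Monotonicity of $\phi'$ gives
$A\preceq\tau I$, with equality on $\ker W$. For symmetric $X,Y$ with
orthonormal eigenpairs $(\alpha_i,x_i)$ and $(\beta_j,y_j)$, the tangent
inequality is Klein's inequality
\[
 \tr\phi(X)-\tr\phi(Y)-\langle\phi'(Y),X-Y\rangle
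 =\sum_{i,j}(x_i^\top y_j)^2
 \big[\phi(\alpha_i)-\phi(\beta_j)-\phi'(\beta_j)(\alpha_i-\beta_j)\big]\ge0 .
\]
Filling adds $(d-r)(\phi(s)-\phi(0))$ to both $\tr\phi(V)$ and $\tr\phi(W)$, so
the proof of Proposition~\ref{prop:fill} applies. Stationarity reads
$(K+\phi'(W))U=0$, which again gives $K=A$ on $\range W$. Along $U_t$ the
spectral term changes by $\phi(s+t^2)-\phi(s)=-\tau t^2+O(t^4)$,
so~\eqref{eq:curv} holds. At full rank the largest eigenvalue of $K$ on
$\range W$ is still $\tau$, and the same count proves~\eqref{eq:goal}.
\end{document}
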